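\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\Serve}{\textsc{Serve}}

\title{Dynamic $k$-Median for Every $k$\\ with Three Swaps per Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maintain an ordering of a changing set of clients in a metric space so
that, for every $k$, its first $k$ clients are a good $k$-median solution.
On every execution, an insertion or deletion changes each prefix by at most
three swaps. Against an oblivious adversary, each prefix is a constant-factor
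approximation in expectation at every time. All but an $\varepsilon$
fraction of the updates can be limited to one swap, the least possible.
A second ordering is history independent and never needs more than one
swap; its expected approximation factor is $O(\log^2 k)$. None of these
bounds depends on the aspect ratio, the number of clients, or the number of
updates. Both results extend to metric $k$-means, the second with factor
$O(\log^3k)$.
\end{abstract}

\part{Overview and Main Results}

\section{Introduction}

A $k$-median solution is a set of $k$ centers, and its cost is the total
distance from the clients to their nearest centers. When clients arrive and
depart, we would like to keep this cost low while changing few centers.
Fan~\cite{Fan26} recently showed that this is possible at every single
update. For a fixed $k$, a constant approximation can be maintained with
$O((1+\log\Delta)^3)$ worst-case center changes, where $\Delta$ is the
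aspect ratio.

That algorithm prepares for future updates by looking at nearby budgets. It
finds centers that can be removed, and it ensures that a few additions give
a good larger solution. It thus computes a short piece of a nested sequence
of solutions. For a static input, Mettu and Plaxton~\cite{MP03} construct
the whole sequence: an ordering of the clients in which every prefix is a
constant approximation. We ask whether the whole ordering can be maintained
with a worst-case bound on the changes to each prefix.

Running a separate algorithm for each $k$ does not answer this question. In
an ordering, a center discarded by one budget must also leave every smaller
budget. The changes requested by different budgets therefore accumulate. We
show that three swaps per update nevertheless suffice for all budgets
together.

\subsection{Model and Main Results}

Let $(X,d)$ be a metric space. The client set $P_t$ starts empty, and update
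$t$ inserts or deletes one client. Every insertion has a new identifier.
Fix $q=1$ for $k$-median or $q=2$ for $k$-means, and write
\[
 \Phi_P(S)=\sum_{y\in P}w(y)\,d(y,S)^q,\qquad
 F_k(P)=\min_{S\subseteq X,\ |S|\le k}\Phi_P(S).
\]
We assume that the minimum is attained. The weights $w(y)$ are one except in
Theorem~\ref{thm:one}. Balls $B(v,\rho)$ are closed. We work in the real-RAM
model and assume that clients have distinct locations. To allow coincident
clients, attach each client to its location by an edge of infinitesimal
length; the bounds pass to the limit by Fatou's lemma.

The prefix $S_k$ of an ordering consists of its first $\min\{k,|P|\}$
clients. A prefix changes by at most $r$ \emph{swaps} if at most $r$ clients
enter it and at most $r$ leave it.

\begin{theorem}[Constant worst-case recourse for every $k$]\label{thm:main}
For every $\varepsilon\in(0,1/2]$ there is a randomized algorithm with
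polynomial update time that maintains an ordering of the current clients
with the following properties.
\begin{enumerate}[label=(\roman*)]
\item On every execution, each update changes each prefix by at most three
swaps. The bound is one swap unless the update number is a multiple of a
fixed integer that is at least $1/\varepsilon$.
\item For every update sequence fixed in advance, every time $t$, and every
$k\ge1$,
\[
 \E\,\Phi_{P_t}(S_k)\le\varepsilon^{-O(1)}F_k(P_t).
\]
\end{enumerate}
\end{theorem}

With $\varepsilon=1/2$ the approximation factor is an absolute constant. One
swap per update is necessary even on average and for a single $k$: take $k$
fixed clients, and repeatedly insert and delete a very distant one. Our
second result meets this bound at every update.

\begin{theorem}[One swap, without history]\label{thm:one}
Give each client, of arbitrary positive weight, an independent random seed.
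There is a polynomial-time ordering, determined by the current clients and
their seeds, with the following properties. For all seeds, inserting or
deleting a client changes each prefix by at most one swap. For all
$1\le j\le k$,
\[
 \E\,\Phi_P(S_k)=O\Bigl(\log^{q+1}\frac{2k}{k-j+1}\Bigr)F_j(P).
\]
\end{theorem}

For $j=k$ the factor is $O(\log^{q+1}(2k))$. It is constant when $k$ exceeds
$j$ by any fixed percentage.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Reference & Budgets & Approximation & Recourse & Update time\\
\midrule
\cite{BCGLP24} & one $k$ & $O(1/\varepsilon)$
 & $\widetilde O(k^\varepsilon)$ amortized & $\widetilde O(k^{1+\varepsilon})$\\
\cite{BCF25} & one $k$ & $O(1)$ & $O(\log^2\Delta)$ amortized & $\widetilde O(k)$\\
\cite{Fan26} & one $k$ & $O(1)$ & $O(\log^3\Delta)$ worst case & $\widetilde O(k)$\\
Theorem~\ref{thm:main} & all $k$, nested & $O(1)$ expected
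 & 3 swaps, worst case & polynomial\\
Theorem~\ref{thm:one} & all $k$, nested & $O(\log^2k)$ expected
 & 1 swap, worst case & polynomial\\
\bottomrule
\end{tabular}
\caption{Fully dynamic metric $k$-median. The algorithm of~\cite{Fan26} is
faster than ours, and its approximation holds with high probability against
an adaptive adversary.}
\end{table}

\subsection{Main Technical Ingredients}

\paragraph{An ordering from a matching.}
We give each client a \emph{mass}, an estimate of the demand it can
represent. A client that is not a center must be matched to a distinct
client of higher mass. Optimal matchings of successive sizes define the
ordering. Since a client can be chosen by only one other client, its removal
has the effect of one alternating path. This gives one swap for all $k$ at
once.

\paragraph{Counting without cascades.}
Independent random masses underestimate some of $k$ well-separated clusters
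by a factor of about $\log k$. A constant approximation therefore needs a
deterministic count. We maintain disjoint groups of prescribed weight, one
near each heavy ball, with at most seven group changes per update. One mark
bit per group prevents changes from propagating through the distance scales.

\paragraph{One mass change per update.}
Groups are needed for about $\log|P|$ different weights, and one update can
affect all of them. For each weight we use groups built on a sparse random
sample, which change rarely. The exact groups are consulted only where the
sample has failed. All changes then fit in a fixed timetable.

\subsection{Relation to Earlier Work}

Consistent clustering was introduced for insertions by Lattanzi and
Vassilvitskii~\cite{LV17} and improved in~\cite{FLNS21}. The table lists the
closest fully dynamic results. Li, He, Bai, and Peng~\cite{LHBP25} study the
average sensitivity of hierarchical $k$-median, which concerns the change in
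a partition after a random deletion.

For $k$-center, \L\k{a}cki et al.~\cite{LHGRJ24} maintain ranks that serve
every $k$, with one swap per insertion and two per deletion. Forster and
Skarlatos~\cite{FS25} obtain one swap for a fixed $k$. Both keep track of
the region once covered by a deleted center, and the requests in
Section~\ref{sec:groups} use the same idea. Client counts play no role in
$k$-center; they are the main difficulty here.

Inequality~\eqref{eq:young}, that the younger of two overlapping groups is
much smaller, is a version of the chronological packing argument
of~\cite{Fan26}. The mark bits resemble redundant counters~\cite{CK77}.
Randomizing the arrival of deferred work is familiar from cup
games~\cite{BFK19}. Exponential clocks for weighted sampling~\cite{Coh97}
and alternating-path exchanges are standard. We also use the
Gallai--Milgram theorem~\cite{GM60}: if every independent set of a finite
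digraph has at most $k$ vertices, then its vertices can be partitioned into
at most $k$ directed paths.

\section{Algorithm Overview}

The construction has five steps. Step~1 turns any assignment of masses into
an ordering. Inserting or deleting a client costs one swap, and changing a
mass costs two. It remains to choose good masses while changing at most one
per update.

Step~2 identifies three sufficient conditions. Large masses must be
unlikely at any given clients. Every populous ball must have a
correspondingly large mass nearby. Finally, a client of large mass must be
close to the prefix.

Step~3 maintains the groups for one weight threshold. A few random members
of a group will receive that threshold as their mass. Step~4 runs this
structure for all thresholds and queues the resulting changes. Step~5
verifies the three conditions. A delayed threshold costs a polynomial factor
in the approximation, but delay is much less likely than the inverse of this
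factor. Part~III proves Theorem~\ref{thm:one} using only Steps~1 and~2.

\part{The Five-Step Construction}

\section{Step 1: The Matching Order}

Let $P$ have $n$ clients with positive masses $m(y)$, and put
$p(y)=m(y)^{1/q}$. A client is \emph{higher} than another if its mass is
larger, with ties broken by identifier. There is an \emph{arc} from each
client to each higher client. Its length is
\[
 \ell(y,z)=\min\{p(y),p(z)\}\,d(y,z).
\]
Sort the arcs by length, breaking ties by identifiers, and give the $r$th
arc price $2^r$. Which of two arc sets is cheaper depends only on the
relative order of their arcs.

A \emph{matching} is a set of arcs with distinct tails and distinct heads.
Equivalently, it is a bipartite matching between left and right copies of
the clients. For $1\le k\le n$, let $A_k$ be the unique cheapest matching
with $n-k$ arcs. It exists because all clients lie on one directed path.
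Let $S_k$ be the $k$ clients that are not tails in $A_k$. Let $\lambda_k$ be
the greatest length in $A_k$, with $\lambda_n=0$.

\begin{lemma}[Matching order]\label{lem:order}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The sets $S_1\subset\dots\subset S_n$ are the prefixes of an ordering.
\item Inserting or deleting a client changes each prefix by at most one
swap. Changing one mass changes it by at most two.
\item Every client outside $S_k$ has an outgoing arc of length at most
$\lambda_k$.
\item If $k<n$, there are $k+1$ clients with pairwise lengths at least
$\lambda_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A,A'$ be two cheapest matchings. The components of $A\triangle A'$ are
alternating paths and cycles. The \emph{excess} of a component is its number
of $A$-arcs minus its number of $A'$-arcs. No nonempty union of components
has total excess zero if its arcs are available in both instances.
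Otherwise, exchanging it would change both matchings while preserving their
sizes and their total price.

For (i), take $A=A_k$ and $A'=A_{k+1}$. Some component has excess one, so it
is the only component. Augmenting along it preserves all tails of $A'$.

For (ii), we may assume $k<n$. Let $A=A_k(P)$ and $A'=A_k(P-x)$, so the total
excess is one. A copy of $x$ can occur only at the end of a path, incident
to an $A$-arc. For $y\in S_k(P-x)\setminus S_k(P)$, the left copy of $y$ is
such an end. If its path had excess zero, the path would avoid $x$, which is
impossible. So the path has excess one and ends at a right copy. If there
were two such clients, one of their paths would avoid $x$. There would also
be a component of excess $-1$, which avoids $x$. Their union gives a
contradiction. Both prefixes have size $k$, so they differ by at most one
swap. A mass change is a deletion followed by an insertion.

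Part (iii) is immediate. If (iv) failed, the Gallai--Milgram theorem would
cover $P$ by at most $k$ paths of arcs shorter than $\lambda_k$. Any $n-k$
of these arcs would form a matching cheaper than $A_k$.
\end{proof}

Prices have $O(n^2)$ bits, so the ordering is computable in polynomial time.

\section{Step 2: From Masses to Clustering Cost}

Fix $k<n$, and write $S=S_k$ and $\lambda=\lambda_k>0$. To \emph{follow an
arc} means to use Lemma~\ref{lem:order}(iii).

\subsection{Few Clusters Lose Their Highest Client}

Let $O\subseteq X$ be nonempty with $|O|\le k$. Partition $P$ into clusters
$P_o$ by nearest center, and put $s_o=d(o,O-o)$, which is infinite if
$|O|=1$. A client $y$ is \emph{far} if $p(y)d(y,O)\ge\lambda/12$, and
\emph{near} otherwise. Let $N$ be the number of far clients. A cluster is
\emph{bad} if its highest client $y_o$ is not in $S$.

\begin{lemma}[Bad clusters]\label{lem:bad}
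\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $N\ge k+1-|O|$.
\item At most $5N$ clusters are bad.
\item Every client satisfies $d(y,S)\le6N\lambda/p(y)$.
\item Suppose $N=1$ and $P_o$ is bad. Then $p(y_o)s_o\le3\lambda$, and every
cluster $P_{o'}$ contains a near client $y$ with $p(y)s_{o'}\ge\lambda/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two near clients in one cluster have length less than $\lambda/6$. Thus the
set $I$ from Lemma~\ref{lem:order}(iv) has at most one near client $i_o$ in
each cluster. This proves (i). Call $o$ \emph{hit} if $i_o$ exists. Fewer
than $N$ centers are not hit.

Let $h_o$ be the highest near client of $P_o$, if there is one. We claim
that at most $4N$ of these clients lie outside $S$. Let $k'>k$ be least with
$\lambda_{k'}<\lambda/4$. Lemma~\ref{lem:order}(iv), applied to $k'-1$,
gives $k'\le|O|+N$. Hence $|S_{k'}\setminus S|\le N$.

It remains to count hit centers $o$ with $h_o\notin S_{k'}$. Such an $h_o$
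has an arc of length less than $\lambda/4$ to a higher client $z$. The
\emph{target} $v$ of $o$ is $z$ if $z$ is far, and the center of $z$
otherwise. In the second case $v\ne o$. Since $p(i_o)\le p(h_o)\le p(z)$,
\[
 p(i_o)\,d(i_o,v)<\lambda/6+\lambda/4+\lambda/12=\lambda/2.
\]
Two equal targets, or a target that is a hit center, would give two members
of $I$ with length less than $\lambda$. So there are at most $2N$ such
centers. This proves the claim, and (ii) follows because $y_o$ is either far
or equal to $h_o$.

For (iii), start at $y$ and repeat the following. If the current client is
near, move to the highest near client of its cluster. Then stop if the
current client is in $S$, and follow an arc otherwise. Masses never
decrease, and at most $5N$ arcs are followed. The distance traveled is at
most $(5N+(5N+1)/6)\lambda/p(y)$.

For (iv), follow the arc from $y_o$ to a client $z$ of another cluster
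$P_{o'}$. One of $y_o,z$ is near. The other is then within
$13\lambda/(12p(y_o))$ of the near client's center, and hence of its own
center. This gives $p(y_o)s_o\le3\lambda$. Finally, every center is hit.
Comparing $i_{o'}$ with the near member of $I$ belonging to the center
closest to $o'$ gives $\lambda\le\lambda/6+p(i_{o'})s_{o'}$ for every $o'$.
\end{proof}

\subsection{Three Sufficient Conditions}

Now let the masses be random. Let $\cE$ be an event and $\kappa\ge1$. The
first condition is that, for all distinct clients $y_1,\dots,y_r$ and all
$x_1,\dots,x_r>0$,
\begin{equation}\tag{T}\label{eq:T}
 \Pr[\cE\text{ and }m(y_a)\ge x_a\text{ for all }a]
 \le\prod_{a=1}^r\frac{\kappa\,w(y_a)}{x_a}.
\end{equation}
For a fixed $O$, let $V_1\ge V_2\ge\cdots$ be the values $m(y)d(y,O)^q$, and
put $Y(O)=\max_{r\ge2}rV_r$. Then
\begin{equation}\label{eq:NY}
 N\ge2\quad\Longrightarrow\quad N\lambda^q\le144\,Y(O).
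\end{equation}
Under \eqref{eq:T}, a union bound over $r$-subsets gives, for
$x\ge2e\kappa$,
\begin{equation}\label{eq:tail}
 \Pr[\cE,\ Y(O)\ge x\Phi_P(O)]
 \le\sum_{r\ge2}\frac{(\kappa r/x)^r}{r!}\le2(e\kappa/x)^2.
\end{equation}
In particular, $\E[Y(O)\one_\cE]=O(\kappa\,\Phi_P(O))$.

For an optimal $O$ we assume that all clusters are nonempty. We write $w_o$
for the weight of $P_o$, $C_o$ for its cost, and
$\rho_o=(2C_o/w_o)^{1/q}$. The ball $B(o,\rho_o)$ has weight at least
$w_o/2$, and
\begin{equation}\label{eq:split}
 \Phi_P(S)\le2\Phi_P(O)+2\sum_ow_o\,d(o,S)^q.
\end{equation}

\begin{proposition}[Approximation interface]\label{prop:cost}
Let the weights be one, and put $\Gamma=5000$. Suppose that \eqref{eq:T}
holds and that, on $\cE$,
\begin{enumerate}
\item[(C)] if $B(v,\rho)$ has $b\ge1$ clients, then $B(v,\Gamma^2\rho)$
contains a client of mass at least $b/\kappa$;
\item[(D)] every client satisfies $m(y)d(y,S)^q\le\kappa\lambda^q$.
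\end{enumerate}
Then $\E[\Phi_P(S)\one_\cE]=O(\kappa^4)F_k(P)$.
\end{proposition}
\begin{proof}
Let $O$ be optimal with cost $F$, and work on $\cE$. We bound the sum in
\eqref{eq:split}. By (C) and (D), every cluster satisfies
\begin{equation}\label{eq:any}
 w_od(o,S)^q=O(C_o+\kappa^2\lambda^q).
\end{equation}

\emph{Crowded clusters.} Call $o$ crowded if $s_o\le2\Gamma^2\rho_o$, and
suppose there are $c\ge1$ such centers. The graph joining each center to one
nearest other center is 3-colorable. Remove at least $c/3$ crowded centers
of one color. Their nearest neighbors remain, so the resulting set $O^-$ has
cost $O(F)$. It does not depend on the masses. By Lemma~\ref{lem:bad}(i), it
has at least $1+c/3>1$ far clients. Hence $c\lambda^q=O(Y(O^-))$, and the
crowded clusters contribute $O(\kappa^3F)$ in expectation.

For every other center, the client supplied by (C) lies in $P_o$. Thus
$m(y_o)\ge w_o/(2\kappa)$. We consider only these centers from now on.

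\emph{Clusters that are not bad.} Here $d(o,S)\le d(o,y_o)$. By
\eqref{eq:T}, the expected contribution of $o$ is at most
\[
 \sum_{y\in P_o}w_od(y,o)^q\Pr[\cE,\ m(y)\ge w_o/(2\kappa)]\le2\kappa^2C_o.
\]

\emph{Bad clusters when $N\ge2$.} Lemma~\ref{lem:bad}(ii), \eqref{eq:NY},
and \eqref{eq:any} bound their contribution by $O(F+\kappa^2Y(O))$.

\emph{Bad clusters when $N=1$.} Let $\mathcal B\subseteq\cE$ be the event
that $N=1$ and an uncrowded cluster is bad. Let $u=\min_{o\in O}w_os_o^q$,
attained at $o^*$. On $\mathcal B$, Lemma~\ref{lem:bad}(iv) gives
$\lambda^q\ge x_0:=u/(18\kappa)$. If also $\lambda^q\ge x$, some client $z$
has $m(z)d(z,O)^q\ge x/144$, and a different client of $P_{o^*}$ has mass at
least $x/(4s_{o^*}^q)$. Apply \eqref{eq:T} to the first client, or to both:
\[
 \Pr[\mathcal B,\ \lambda^q\ge x]
 =O\Bigl(\frac{\kappa F}x\min\Bigl\{1,\frac{\kappa u}x\Bigr\}\Bigr).
\]
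Consequently
\[
 \E[\lambda^q\one_{\mathcal B}]
 =x_0\Pr[\mathcal B]+\int_{x_0}^\infty\Pr[\mathcal B,\ \lambda^q\ge x]\,dx
 =O(\kappa\log(2\kappa)F).
\]
There are at most five bad clusters, so \eqref{eq:any} completes the proof.
\end{proof}

\section{Step 3: Groups with Constant Worst-Case Changes}\label{sec:groups}

In this step each client has a fixed weight in $(0,\theta)$, where $\theta$
is a given threshold. A \emph{group} $G$ has a center $c_G$ and a radius
$r_G>0$. Its \emph{certificate} is the set of clients in $B(c_G,r_G)$ at its
birth. These data never change.

\begin{theorem}[Dynamic groups]\label{thm:groups}
A deterministic polynomial-time algorithm maintains groups such that, after
every update:
\begin{enumerate}[label=(\roman*)]
\item distinct groups satisfy $d(c_G,c_H)>4\max\{r_G,r_H\}$;
\item each certificate had weight at least $\theta$ at birth and has lost
less than $\theta/2$;
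\item if $B(v,\rho)$ has weight at least $2\theta$, then $B(v,\Gamma\rho)$
contains a certificate;
\item the update removed at most two groups and created at most five.
\end{enumerate}
Moreover, during consecutive updates of total weight $\omega$, at most
$2\lfloor2\omega/\theta\rfloor$ groups are both born and removed.
\end{theorem}

\subsection{The Update Rule}

Put $\gamma=1000$. For a live client $u$, let $a(u)$ be the least radius at
which the ball around $u$ has weight at least $\theta$. A pair $(y,\rho)$ is
\emph{heavy} if $y$ is live and $B(y,\rho)$ has weight at least $2\theta$. A
group $G$ \emph{serves} this pair if $d(y,c_G)+r_G\le\gamma\rho$. The
\emph{zone} of $G$ is $B(c_G,6r_G)$.

\paragraph{The procedure $\Serve(z)$.}
Among the unserved heavy pairs with $d(y,z)\le\gamma\rho$, choose one with
least $\rho$. If there is none, return. Otherwise, choose a live client $c$
minimizing $a(c)+d(y,c)/12$. Create an unmarked group $H$ with center $c$,
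radius $a(c)$, \emph{trigger} $(y_H,b_H)=(y,\rho)$, and \emph{request}
$z_H=z$. Its \emph{parent} is the youngest other current group whose zone
contains $c$, if there is one. Parent pointers are permanent, so they form a
forest on all groups ever born. At the birth of $H$,
\begin{equation}\label{eq:birth}
 r_H+d(y_H,c_H)/12\le b_H,\qquad
 a(u)\ge r_H-d(u,c_H)/12\quad\text{for all live }u.
\end{equation}

\paragraph{Inserting or deleting $x$.}
After changing the client set, do the following.
\begin{enumerate}
\item Charge the weight of $x$ to the youngest group whose zone contains
$x$, if any.
\item If its total charge reaches $\theta/2$, this group \emph{expires}.
Remove it. Remove also its youngest marked current ancestor, if any. Then
mark all its remaining current ancestors.
\item Call $\Serve(c_G)$ and $\Serve(z_G)$ for each removed group $G$. Then
call $\Serve(x)$.
\end{enumerate}

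\subsection{Separation}

Suppose $H$ is born while $G$ is present. Since $G$ does not serve the
trigger of $H$,
\begin{equation}\label{eq:unserved}
 (\gamma-12)\,b_H<d(c_H,c_G)+r_G.
\end{equation}
If their zones meet, the right side is at most $6b_H+7r_G$, and therefore
\begin{equation}\label{eq:young}
 r_H\le b_H\le r_G/100.
\end{equation}
Summing along parent pointers shows that every descendant of a group $A$ has
its center within $7r_A$ of $c_A$.

Small groups can intercept the charges meant for a large group. The next
lemma shows that a succession of small groups cannot use this to reach the
middle of the large group.

\begin{lemma}[No deep births]\label{lem:sep}
If $H$ is born while $G$ is present, then $d(c_H,c_G)>4r_G$.
\end{lemma}
\begin{proof}
Put $r=r_G$. All other groups in this proof are born while $G$ is present.
Any such group centered within $5.5r$ of $c_G$ is a descendant of $G$.
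Indeed, a group centered in the zone of $G$ has as its parent either $G$ or
a younger group whose zone meets that of $G$. By \eqref{eq:young}, following
these younger parents moves the center by at most $0.07r$ in total.

Let $E$ be the first descendant of $G$ to expire, if there is one. We claim
that each $H$ with $d(c_H,c_G)\le5r$ has one of two properties.
\begin{enumerate}[label=(\alph*)]
\item Some older $H'$ satisfies $2b_H\le b_{H'}\le r/100$ and
$d(c_H,c_{H'})\le7b_{H'}$.
\item $E$ expired before $H$ was born, and $d(c_H,c_E)\le r/3$.
\end{enumerate}

The trigger ball of $H$ has radius at most $r/100$ and lies in
$B(c_H,13b_H)\subseteq B(c_G,5.13r)$. Its clients that were live at the
birth of $G$ have weight less than $\theta$. Otherwise one of them had
$a(u)\le r/50$ at that time, contrary to \eqref{eq:birth}. Its later clients
thus have weight more than $\theta$. They were not all charged to $G$, which
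is still present. So the insertion of one of them, $x$, was charged to a
younger group $H_0$. This group is centered within $5.2r$ of $c_G$ and is a
descendant of $G$.

Suppose $H_0$ is present at the birth of $H$. It does not serve the trigger,
so $\gamma b_H<b_H+7r_{H_0}$. Hence $100b_H\le r_{H_0}$ and
$d(c_H,c_{H_0})\le13b_H+6r_{H_0}\le7b_{H_0}$. This is (a).

Otherwise, consider $H_0$ and its ancestors strictly below $G$. Let $A$ be
the oldest of them removed before the birth of $H$. Its removal was caused
by an expiry in the subtree rooted at $A$. Consider the \emph{first} expiry
in this subtree. At that moment no group in the subtree was marked. If $G$
had been marked, the rule would have removed either $G$ or an ancestor
strictly between $A$ and $G$. Both are impossible. So $G$ was unmarked, and
the expiring group was $E$. Therefore
\[
 d(c_H,c_E)\le13b_H+6r_{H_0}+14r_A\le r/3,
\]
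which is (b).

Now let $d(c_H,c_G)\le4.5r$, and apply (a) as long as possible. The trigger
radii double, so the center moves by at most $0.14r$, and the process ends
in (b). Thus $E$ expired before the birth of $H$, and $d(c_H,c_E)\le r/2$.
If $d(c_H,c_G)\le4r$, the same conclusion applies to $E$ in place of $H$.
Then $E$ expired before its own birth, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
Lemma~\ref{lem:sep} and \eqref{eq:unserved} give (i). By (i) and
\eqref{eq:young}, no younger zone meets $B(c_G,r_G)$. Every deletion from the
certificate is therefore charged to $G$, which gives (ii). Part (iv) follows
from the update rule.

For (iii), we maintain the following invariant. Each heavy pair $(y,\rho)$
is served, or some current group $H$ has $b_H\le\rho$ and
$d(y,z_H)\le\gamma\rho$. A pair can cease to satisfy this only when its
witness is removed, or when it becomes heavy through the insertion of
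$x\in B(y,\rho)$. In either case we call $\Serve(z)$ with
$d(y,z)\le\gamma\rho$. If the pair is unserved at that call, the least-radius
choice creates a witness. The invariant and \eqref{eq:birth} give a group
with $d(y,c_H)+r_H\le(2\gamma+12)\rho$. Apply this to $(y,2\rho)$ for any
client $y\in B(v,\rho)$.

Finally, at most $\lfloor2\omega/\theta\rfloor$ groups born in an interval
expire in it. Every other removal of such a group accompanies the expiry of
a younger group.
\end{proof}

\section{Step 4: Sampling and Scheduling}

\subsection{Classes and Leaders}

For each \emph{class} $i\ge1$, put
\[
 W_i=64^i,\qquad M_i=16^i/8,\qquad D_i=8^i.
\]
Independently for each client, define auxiliary weights $\omega_i$ and
sampling bits $\sigma_i$ by
\begin{equation}\label{eq:omega}
 \omega_1=1,\qquad \Pr[\sigma_i=1\mid\sigma_1,\dots,\sigma_{i-1}]=4^{-i}\omega_i,\qquad
 \omega_{i+1}=1+\omega_i/4+4^{i-1}\sigma_i.
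\end{equation}
By induction, $1\le\omega_i\le4^i$. The conditional mean of $\omega_{i+1}$
is $1+\omega_i/2$, so $\E\,\omega_i\le2$. The recursion makes a region that
is oversampled in one class heavy in the next; this is needed for
condition~(D).

Class $i$ runs two copies of Theorem~\ref{thm:groups}.
\begin{itemize}
\item The \emph{exact} structure $\cD_i$ uses all clients, with weights
$\omega_i$ and threshold $W_i$.
\item The \emph{sampled} structure $\cS_i$ uses the clients with
$\sigma_i=1$, with unit weights and threshold $M_i$.
\end{itemize}
At birth, each group makes $L=100$ independent \emph{draws}. A draw gives
each certificate client an exponential clock whose rate is its weight in
that structure. The \emph{leader} of the draw is the live client with the
earliest clock. Draws do not influence the groups. Given all sampling bits,
the leader at a fixed time is thus distributed in proportion to live weight.

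A group of $\cD_i$ is \emph{needy} if its certificate has fewer than $2M_i$
live clients with $\sigma_i=1$. Once needy, it stays needy. Let $U_i(t)$ be
the set of leaders, after update $t$, of all groups of $\cS_i$ and all needy
groups of $\cD_i$.

\subsection{The Complete Update Handler}

Let $i_0$ be the least integer that exceeds a sufficiently large absolute
constant and satisfies $2^{i_0-1}\ge1/\varepsilon$. Each class $i\ge i_0$
has a first-in first-out queue and an \emph{installed set} $J_i$, initially
empty. The mass of a live client is
\[
 m(y)=\max\bigl(\{1\}\cup\{W_i:y\in J_i\}\bigr).
\]
Update $t$ is handled as follows.
\begin{enumerate}
\item Apply the update to every structure whose input it affects.
\item For each $i\ge i_0$, append the changes of $U_i$ to its queue, with
additions before removals.
\item If $t\equiv2^{i-1}\pmod{2^i}$ for some $i\ge i_0$, apply the oldest
queued change of that class to $J_i$.
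\item Publish the matching order for the masses $m$.
\end{enumerate}

At most one class acts in the third step, and only when $2^{i_0-1}$ divides
$t$. Lemma~\ref{lem:order}(ii) now proves Theorem~\ref{thm:main}(i). A class
has no groups until there have been $2M_i$ live clients, so it can be
started at that time. The update time is polynomial in the largest number of
live clients so far.

\subsection{Classes Are Rarely Late}

Fix the update sequence and a time $t$. The input is empty at nonpositive
times. Class $i\ge i_0$ is \emph{late} if either
\begin{enumerate}[label=(L\arabic*)]
\item a change queued by time $t-D_i$ is still waiting after update $t$; or
\item for some $s\in[t-D_i,t]$ and some group of the class present at $s$,
all leaders of this group at time $s$ have been deleted by time $t$.
\end{enumerate}
This event depends only on the randomness of classes at most $i$.

\begin{lemma}[Lateness]\label{lem:late}
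Class $i\ge i_0$ is late with probability $O(W_i^{-13})$.
\end{lemma}
\begin{proof}
We omit the subscript $i$ from $W,M,D$.

\emph{Deleted leaders.} Condition on all sampling bits and fix $s$. In each
structure, at most $D$ of the disjoint certificates present at $s$ lose a
client by time $t$. Each loses at most a fraction
\[
 \max\{2D4^i/W,\ 2D/M\}=16\cdot2^{-i}
\]
of its live weight. So (L2) has probability at most
$2D(D+1)(16\cdot2^{-i})^L=O(2^{-94i})$.

\emph{Waiting changes.} Suppose (L1) holds. The queue has then been busy for
the last $h>D$ updates, starting from empty. More than
$\lfloor h/2^i\rfloor$ changes arrived in this period. Rounding $h$ up, for
some $h\in\{D,2D,4D,\dots\}$ more than $h2^{-i-2}$ changes arrived in the
last $h$ updates. We bound the probability that either structure contributes
more than $h2^{-i-3}$.

An update of a sampled client causes at most $9L$ changes in $\cS_i$, and a
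client is updated at most twice. The period involves at most $h$ clients,
sampled independently with probability at most $2\cdot4^{-i}$. For
$i\ge i_0$, the Chernoff bound gives probability $\exp(-\Omega(h2^{-i}))$.
The sum over $h$ is $\exp(-\Omega(4^i))$.

For $\cD_i$, condition on the weights $\omega_i$. This fixes all its groups.
A group contributes only if it is born, is removed, or loses a certificate
client in the period. There are at most $8h$ such groups. For each, let its
\emph{core} be its live certificate at the last time, up to $t$, at which it
is present. The core has weight more than $W/2$, so its expected number of
sampled clients exceeds $4M$. The group is therefore needy by time $t$ with
probability at most $e^{-M/2}$. Except with probability $8e^{-M/4}$, no
group contributes in any period with $h\le e^{M/4}$.

Consider a longer period. Let $\xi_G$ count the successive leaders of $G$ up
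to time $t$, summed over its draws. The contribution of $G$ is at most
$2\xi_G$, and is zero if $G$ never becomes needy. The core holds at least
half the original certificate weight, and a draw stops changing when it
reaches the core. Hence $\xi_G$ is dominated by a sum of $L$ geometric
variables, and $\E\,\xi_G^2=O(1)$. These variables are independent of each
other and of the bits $\sigma_i$.

Divide the groups into those present at the start of the period, the
remaining ones present at its end, and the rest. Within each of the first
two families the certificates are disjoint. The terms
$2\xi_G\one[G\text{ becomes needy}]$ are then independent, with total mean
$O(he^{-M/2})$. By Theorem~\ref{thm:groups}, the third family has at most
$4h4^i/W$ members. Its independent terms $2\xi_G$ have total mean
$O(h16^{-i})$. Each of the three sums has variance $O(h)$. Chebyshev's
inequality gives probability $O(4^i/h)$, whose sum over the remaining
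periods is $O(4^ie^{-M/4})$.
\end{proof}

\section{Step 5: Composition}

For $j\ge i_0-1$, let $\cE_j$ be the event that no class above $j$ is late
at time $t$. Fix $k<|P_t|$; larger prefixes have cost zero.

\begin{lemma}[The three conditions]\label{lem:conditions}
Condition on all randomness of the classes at most $j$. The hypotheses of
Proposition~\ref{prop:cost} hold at time $t$ with $\cE=\cE_j$ and
$\kappa=O(W_j^3)$.
\end{lemma}
\begin{proof}
Consider a class $i>j$. Call its groups \emph{recent} if they are present at
some time in $[t-D_i,t]$. In either structure, the last $D_i$ updates have
total weight at most a quarter of the threshold. By
Theorem~\ref{thm:groups}, every recent group is present at $t-D_i$ or at $t$.
The recent groups thus form four families, each satisfying
Theorem~\ref{thm:groups}(i). Each recent certificate still holds a quarter
of its threshold at time $t$.

On $\cE_j$, the queue order and the absence of (L1) give a time
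$s\in[t-D_i,t]$ with
\[
 U_i(s)\subseteq J_i\subseteq\bigcup_{t-D_i\le s'\le t}U_i(s').
\]
A leader keeps its role until it is deleted or its group is removed. So each
live member of $J_i$ is a \emph{final leader} of a recent group: a leader at
the last time, up to $t$, at which that group is present.

\emph{Condition \eqref{eq:T}.} Requirements with $x_a\le W_j$ can be dropped,
since their factors are at least one. Condition on all sampling bits. A
client belongs to at most two recent certificates in each structure. For
$x>W_j$, the expected number of draws of recent groups with $W_i\ge x$ whose
final leader is $y$ is at most
\[
 f_y(x)=\sum_{i:\,W_i\ge x}4L\Bigl(\frac{\omega_i(y)}{W_i}
 +\frac{\sigma_i(y)}{M_i}\Bigr).
\]
Draws are independent, and distinct clients need distinct draws. The
probability in \eqref{eq:T} is therefore at most $\prod_af_{y_a}(x_a)$. Now
average over the bits of classes above $j$. They are independent between
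clients. Moreover, $\E\,\omega_i\le4^{j+1}$ and
$\E\,\sigma_i/M_i=8\,\E\,\omega_i/W_i$. Hence $\E f_y(x)=O(4^j/x)$.

\emph{Condition (C).} We prove a stronger statement for each $i>j$:
\begin{equation}\label{eq:cover}
 \omega_i(B(v,\rho))\ge3W_i\quad\Longrightarrow\quad
 B(v,\Gamma^2\rho)\text{ contains a live member of }J_i.
\end{equation}
At time $s$ the ball had weight at least $2W_i$, so $B(v,\Gamma\rho)$
contained a certificate of $\cD_i$. If that group was needy, its leaders lie
in $U_i(s)$. Otherwise $B(v,\Gamma\rho)$ had at least $2M_i$ sampled clients,
and $B(v,\Gamma^2\rho)$ contained a certificate of $\cS_i$. In both cases one
leader is still live, because (L2) fails. This proves \eqref{eq:cover}.

For a ball with $b\ge3W_{j+1}$ clients, use the largest $i$ with
$3W_i\le b$. It gives mass at least $b/192$. For smaller $b$, any client of
the ball has mass at least $1\ge b/\kappa$.

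\emph{Condition (D).} Let $m(y)\ge W_i$ with $i>j$. Put
$a=\lambda/W_i^{1/q}$ and $R=2^{17}L$. We claim that
$B(y,2\Gamma^2Ra)$ contains a member of $S$ or a client of mass at least
$W_{i+1}$.

Follow $R$ arcs from $y$, each covering distance at most $a$. If neither
kind of client is reached, we see $R$ distinct live members of $J_i$. They
are final leaders of at least $R/(4L)=2^{15}$ groups in one of the four
families. Members of different certificates in this family are farther apart
than twice either radius. All these certificates therefore lie in
$B(y,2Ra)$. By \eqref{eq:omega}, each has live $\omega_{i+1}$-weight at least
\[
 \min\{W_i/16,\ 4^{i-1}M_i/4\}=W_i/128.
\]
Their total is at least $256W_i\ge3W_{i+1}$, and \eqref{eq:cover} proves the
claim.

Masses are bounded, so iterating the claim reaches $S$. The distances
decrease geometrically, giving $d(y,S)=O(\lambda/W_i^{1/q})$. This proves
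(D) when $m(y)>W_j$.

If $m(y)\le W_j$, follow $3W_{j+1}$ arcs, each covering distance at most
$\lambda$. We either reach $S$ or can apply \eqref{eq:cover} to class $j+1$.
Thus $d(y,S)=O(W_j\lambda)$, and $m(y)d(y,S)^q=O(W_j^3)\lambda^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only (ii) remains. Declare class $i_0-1$ late. By Lemma~\ref{lem:late}, there
is almost surely a largest late class $j$, and $\cE_j$ holds for it. Lateness
of class $j$ is determined by the randomness fixed in
Lemma~\ref{lem:conditions}. That lemma and Proposition~\ref{prop:cost} give
\[
 \E\,\Phi_{P_t}(S_k)
 \le\sum_{j\ge i_0-1}\Pr[j\text{ is late}]\,O(W_j^{12})F_k(P_t)
 =O\Bigl(W_{i_0}^{12}+\sum_{j\ge i_0}W_j^{-1}\Bigr)F_k(P_t).
\]
Finally, $W_{i_0}=O(\varepsilon^{-6})$.
\end{proof}

\part{Extensions}

\section{A History-Independent Ordering with One Swap}

Give each client an independent rate-one exponential seed $e_y$, and use the
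matching order with
\[
 m(y)=w(y)/e_y.
\]
Masses never change, so Lemma~\ref{lem:order} gives one swap for all seeds.
Condition \eqref{eq:T} holds with $\kappa=1$ and $\cE$ the whole probability
space. The following tail bound replaces (C) and (D).

For $\Lambda>0$, let $R_\Lambda$ be the set of clients with no outgoing arc
of length at most $\Lambda$. If $\lambda_k\le\Lambda$, then
$R_\Lambda\subseteq S_k$.

\begin{lemma}[Distance to $R_\Lambda$]\label{lem:thin}
Suppose $B(v,\rho)$ has weight at least $W/2$. For every integer $\tau\ge1$,
with probability at least $1-3\cdot2^{-\tau}$,
\[
 W\,(d(v,R_\Lambda)-\rho)_+^q\le288\,\tau^{q+1}\Lambda^q.
\]
\end{lemma}
\begin{proof}
Define $h$ by $h^q=2\tau\Lambda^q/W$, and put
$X_r=\{y:p(y)\ge2^r\Lambda/h\}$. Except with probability $e^{-\tau}$, the
ball contains a client of $X_0$; let $v_0$ be the one with least identifier.
Given $X_0,\dots,X_r$, the clients of $X_r$ survive to $X_{r+1}$
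independently. Each survival probability has the form
$(1-e^{-x/2^q})/(1-e^{-x})$, which is at least $1/4$.

Given $v_r\in X_r$, list $X_r$ by distance from $v_r$. Let $v_{r+1}$ be the
first survivor and $n_r$ its position. Put $n_r=|X_r|+1$ if there is no
survivor. Follow arcs of length at most $\Lambda$ from $v_r$. They stay in
$X_r$ and each covers distance at most $h2^{-r}$. We either reach
$R_\Lambda$ or see $n_r$ distinct clients of $X_r$. Hence $R_\Lambda$ or
$v_{r+1}$ is within $n_rh2^{-r}$ of $v_r$. The first alternative eventually
occurs, since the sets $X_r$ are eventually empty.

We have $\Pr[n_r>3(\tau+r)]\le(3/4)^{3(\tau+r)}\le2^{-\tau-r}$. Outside these
events, the total distance is at most
$\sum_r3(\tau+r)h2^{-r}\le12\tau h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Assume $k<|P|$. Let $O$ be optimal for budget $j$, with cost $F$, and use the
notation of Step~2. The client $y_o$ is distributed in proportion to weight
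in $P_o$. Thus $\E[w_od(o,y_o)^q]=C_o$, which pays for the clusters that are
not bad in \eqref{eq:split}.

\emph{Bad clusters when $N\ge2$.} For $i\ge0$, define
\[
 \Lambda_i^q=2^iF/j,\qquad
 T_{o,i}=w_o\,(d(o,R_{\Lambda_i})-\rho_o)_+^q/\Lambda_i^q.
\]
By Lemma~\ref{lem:thin}, there are numbers $b_i=O((i+1)^{q+1})$ with
$\E(T_{o,i}-b_i)_+\le4^{-i}$. The sum
$Z=\sum_{i,o}\Lambda_i^q(T_{o,i}-b_i)_+$ then has mean at most $2F$. Let $i$
be least with $\Lambda_i\ge\lambda$. The bad clusters contribute
\[
 O\bigl(F+Z+\min\{j,5N\}\,\Lambda_i^qb_i\bigr).
\]
If $i=0$, the last term is $O(F)$. Otherwise $\Lambda_i^q\le2\lambda^q$.
Then \eqref{eq:NY} and $N\ge k-j+1$ give
\[
 N\Lambda_i^q=O(Y(O)),\qquad
 2^i=O\Bigl(\frac{k}{k-j+1}\cdot\frac{Y(O)}F\Bigr).
\]
Integrating the quadratic tail \eqref{eq:tail} gives the claimed bound.

\emph{Bad clusters when $N=1$.} This case requires $j=k$. For a client $z$,
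let $m_o^z$ be the largest mass in $P_o-z$, or zero if this set is empty. Put
\[
 \mu_z=\min_om_o^zs_o^q,\qquad
 H_z=\max_{o:\,m_o^z>0}\frac{w(P_o-z)}{m_o^z},\qquad
 c_z=1296\,w(z)d(z,O)^q.
\]
Both $\mu_z$ and $H_z$ are independent of $e_z$. The variable $H_z$ is a
maximum of at most $k$ rate-one exponentials.

Suppose $z$ is the unique far client and some cluster is bad.
Lemma~\ref{lem:bad}(iv) gives $\lambda^q\le4\mu_z$ and $\mu_z\le9\lambda^q$.
Since $z$ is far, the second inequality implies $\mu_ze_z\le c_z$. Also
$w_o/m(y_o)\le H_z+e_z$ for every $o$. By Lemma~\ref{lem:bad}(ii) and (iii),
\[
 \sum_{o\text{ bad}}w_od(y_o,S)^q
 =O\Bigl(\sum_{z\in P}\mu_z(H_z+e_z)\one[\mu_ze_z\le c_z]\Bigr).
\]
Averaging first over $e_z$ bounds the mean of each summand by
$c_z(\E H_z+1)$. The total is $O(F\log(2k))$. Adding the distances
$d(o,y_o)$ costs a further $O(F)$ in expectation.
\end{proof}

\section*{Concluding Remarks}

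The matching order reduces the recourse of all prefixes to a single
quantity, the number of masses changed. With no changes it gives one swap
and a polylogarithmic approximation. With occasional changes it gives a
constant approximation. We have not obtained both one swap at every update
and a constant approximation.

The constants in Theorem~\ref{thm:main} are very large. Our cost guarantees
are expectations against an oblivious adversary, and we do not match the
$\widetilde O(k)$ update time of~\cite{Fan26}. Whether every prefix can have
constant approximation and constant worst-case recourse against an adaptive
adversary remains open.

\section*{AI Methodology Statement}

This manuscript was written by an AI system. Its proofs have not been
independently refereed.

\end{document}
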